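# Clipping Gives PPO an Exponential Advantage: A Large-Margin Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence analyses of proximal policy optimization with a clipped objective (PPO-Clip) mostly show that it matches methods that do not clip. We prove that it can be exponentially stronger. We first analyze PPO-Clip with plain gradient steps on an on-policy batch, without regularization, projection, or a regression step. Global optimality follows from a margin condition on the sign of the advantage, even when the value function cannot be approximated. The cost is polynomial for contextual bandits and for episodic problems trained stage by stage, and convergence is almost sure in discounted problems. We then construct $d$-dimensional contextual bandits that PPO-Clip solves in $\mathrm{poly}(d)$ steps, with a log-linear policy or a two-layer ReLU network. On the same problems, any method that reads the reward through noisy population statistics linear in the reward earns a vanishing fraction of the optimal value, unless its query count or precision is $e^{\Omega(d)}$. This covers policy gradient, natural policy gradient, TRPO, and PPO-KL, for every architecture.

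## 1 Introduction

Policy gradient methods improve a parameterized policy along the gradient of its expected reward [3]. Natural policy gradient (NPG) [4], TRPO [5], and PPO-KL [6] control each update through the Kullback–Leibler divergence. PPO-Clip [6] instead truncates the probability ratio and takes many gradient steps on one batch. It is usually presented as an inexpensive substitute for a trust region.

Huang et al. [1, 2] analyzed the clipped objective as a weighted hinge loss whose labels are the signs of the advantage. They gave a global convergence guarantee for a variant that runs mirror descent in policy space and then fits a network by regression. Their theorem assumes that the network class contains every $Q$-function and that certain density ratios stay bounded throughout training. Its rate equals that of PPO-KL [7], and they conclude that the clipping range affects only a constant.

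Later work treats gradient steps on the clipped objective itself. It establishes stationarity [8, 9], finite-time bounds with learned critics [10], and global convergence for regularized tabular policies [11]. Clipping also has a statistical benefit, provided each inner problem is solved to a prescribed accuracy [12]. To our knowledge, the computational question remains open: *Are there problems that PPO-Clip solves efficiently and that unclipped policy optimization cannot?*

We show that there are. Two obstacles must be overcome. (i) *Gradient steps can destroy good actions.* With shared parameters, progress on one state-action pair can make a good action so unlikely that it leaves the gradient. Policy gradient can fail even on a three-armed bandit with exactly linear rewards [15]. (ii) *A margin leaks information.* If a linear function separates the signs of the advantage, it correlates with the reward. A hard instance must make this correlation useless.

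Our analysis rests on two ideas:

- With a small clipping range and many epochs, one round of PPO-Clip trains a support vector machine on the score features. The hinge loss does not let gains at one state offset losses at another. A small loss therefore gives approximate improvement state by state, which protects good actions.
- We hide the optimal decision inside a thin slab. A slab is defined by a quadratic inequality, so it is easy to classify. The *magnitude* of the advantage can still be chosen so that the reward is a small constant plus high frequencies, which conceals the slab from linear statistics.

The closest antecedent is Feldman's work on evolvability [13], which separates linear from nonlinear losses for large-margin classification by a superpolynomial factor. Appendix E gives further comparisons.

**Our Contributions.**

- We prove last-iterate global optimality for gradient-trained PPO-Clip under a one-sided margin condition, with no assumed bound on density ratios during training (Theorem 1 and Corollaries 1–2).
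- We prove an exponential separation between PPO-Clip and all correlational methods, with both sides given the same noisy gradient access (Theorem 2).

## 2 Preliminaries

**Markov Decision Processes.** Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with a possibly infinite state space, finite action space, and $\gamma\in[0,1)$. We normalize $|r|\le(1-\gamma)/2$, so that $|Q^\pi|\le1/2$ and $A^\pi=Q^\pi-V^\pi$ satisfies $|A^\pi|\le1$. Let $J(\pi)=\mathbb E_\mu V^\pi$. Fix a deterministic optimal policy with actions $a^*(s)$, transition operator $P^*$, and values $V^*$ and $J^*$.

The discounted state distribution $\nu_\pi$ satisfies $\nu_\pi\ge(1-\gamma)\mu$, and we write $\sigma_\pi=\nu_\pi\pi$. We assume the transition coverage condition of [28]:
$$P(\cdot|s,a)\le C_P\,\mu\qquad\text{for all }(s,a).$$
A *contextual bandit* is the case $\gamma=0$. There we take $P(\cdot|s,a)=\mu$ and $C_P=1$.

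**Proximal Policy Optimization.** Write $\pi_t=\pi_{\theta_t}$, $A_t=A^{\pi_t}$, and $\rho=\pi_\theta(a|s)/\pi_t(a|s)$. In round $t$, PPO-Clip ascends
$$\mathbb E_{\sigma_{\pi_t}}\big[\min\{\rho A_t,\ \mathrm{clip}(\rho,1-\epsilon,1+\epsilon)A_t\}\big].\tag{1}$$

**Policies and Neural Networks.** Policies have the form $\pi_\theta(a|s)\propto e^{f_\theta(s,a)}$. The *log-linear* class has $f_\theta=\langle\theta,\phi\rangle$ with $\|\phi(s,a)-\phi(s,a')\|\le1$. The *two-layer ReLU network* acts on a unit input $z=z(s,a)\in\mathbb R^{d'}$ by
$$f_\theta(z)=\frac1{2\sqrt m}\sum_{i=1}^m b_i\big(\langle[\theta]_i,z\rangle_+-\langle[\theta_0]_i,z\rangle_+\big).$$
The signs $b_i$ are fixed and the $[\theta_0]_i\sim\mathcal N(0,I)$ are independent. Its initial policy is uniform, and we put $\phi=\nabla f_{\theta_0}$.

Our results apply to these classes, and to any continuously differentiable $f_\theta$, under two assumptions on a parameter set $\Theta$.

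**Assumption 1 (Local Linearity).** For each $\theta\in\Theta$ there are vectors $\psi_\theta(s,a)$ of norm at most $1$ such that
$$\|\nabla\log\pi_{\theta+u}(a|s)-\psi_\theta(s,a)\|\le\zeta+\|u\|\qquad\text{whenever }\|u\|\le1 .$$

**Assumption 2 (Margin).** There is $R\ge1$ such that, for each $\theta\in\Theta$, some $w$ with $\|w\|\le R$ satisfies
$$\operatorname{sign}(A^{\pi_\theta}(s,a))\,\langle w,\psi_\theta(s,a)\rangle\ \ge\ |A^{\pi_\theta}(s,a)|-\kappa\qquad\text{for all }(s,a).$$

After rescaling $\theta$, any class with bounded Lipschitz scores satisfies Assumption 1 with $\zeta=0$. Assumption 2 replaces the equation $\langle w,\psi_\theta\rangle=A^{\pi_\theta}$ of compatible function approximation [3, 16] by an inequality.

**Proposition 1 (Examples).** *Let $\psi_\theta(s,a)=\phi(s,a)-\sum_{a'}\pi_\theta(a'|s)\phi(s,a')$.*

*(a) Log-linear policies satisfy Assumption 1 everywhere with $\zeta=0$.*

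*(b) Fix $D,\zeta,\delta>0$ and a matrix $M$. If $m\ge\mathrm{poly}(d',D,1/\zeta,1/\delta)$, then with probability at least $1-\delta$ the ReLU network satisfies Assumption 1 on $\{\|\theta-\theta_0\|\le D\}$, and some $w$ with $\|w\|\le6\|M\|_F$ satisfies $|\langle w,\phi(z)\rangle-z^\top Mz|\le\zeta\|M\|_F$ for all unit $z$.*

*(c) Assumption 2 holds if each $\pi$ admits a $w$ with $\|w\|\le R$ and $|Q^\pi-\langle w,\phi\rangle|\le\kappa/2$. When $\mathcal A=\{\pm1\}$ and $\Delta^\pi(s)=Q^\pi(s,1)-Q^\pi(s,-1)$, it suffices instead that*
$$\operatorname{sign}(\Delta^\pi(s))\,\langle w,\phi(s,1)-\phi(s,-1)\rangle\ge|\Delta^\pi(s)|-\kappa .\tag{2}$$

In particular, Assumption 2 holds in every two-action contextual bandit whose optimal action is linearly separable with margin $1/R$. The reward magnitudes may be arbitrary.

**Notations.** We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$, and $\operatorname{sign}(0)=0$. The symbol $\tilde O$ hides logarithmic factors.

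## 3 Clipped and Unclipped Objectives via Hinge Loss

### 3.1 PPO-Clip Separates the Two Signs of the Advantage

Define the weighted hinge loss $\ell(A,y)=(|A|-Ay)_+$. The connection used in [1] can be written as
$$\min\{\rho A,\mathrm{clip}(\rho,1-\epsilon,1+\epsilon)A\}=A+\epsilon|A|-\epsilon\,\ell\Big(A,\frac{\rho-1}{\epsilon}\Big).$$
The gradient of (1) is therefore
$$\mathbb E_{\sigma_{\pi_t}}\Big[\big((A_t)_+\mathbb 1\{\rho<1+\epsilon\}-(A_t)_-\mathbb 1\{\rho>1-\epsilon\}\big)\nabla\rho\Big].$$
Once ratios leave the clipping range, the positive and negative parts receive different weights, and the gradient becomes nonlinear in the reward.

### 3.2 Unclipped Objectives Measure Correlations

In a contextual bandit, the unclipped surrogate has gradient $\mathbb E_\mu\sum_a r(s,a)\nabla\pi_\theta(a|s)$. This motivates the following form of the correlational statistical query model (cf. [13, 17]).

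**Definition 1 (Correlational Method).** A correlational method knows $\mu$ and may perform arbitrary randomized computation. It accesses $r$ only through $N$ adaptive queries $q:\mathcal S\times\mathcal A\to\mathbb R$ with $\mathbb E_\mu\max_a q(s,a)^2\le1$. Each query returns $\mathbb E_\mu\sum_a q(s,a)r(s,a)$ plus independent noise uniform on $[-\tau,\tau]$. The method then outputs any policy.

Each coordinate of an unclipped gradient is one query after normalization. So is the reward-dependent part of each gradient coordinate of a least-squares critic, and so is each surrogate value in a line search. KL penalties, entropy bonuses, and Fisher matrices need no queries. Hence the population forms of policy gradient, NPG, TRPO, and PPO-KL are correlational, whatever the architecture and optimizer.

## 4 Neural PPO-Clip with Direct Gradient Steps

We study full-batch gradient ascent on the sample version of (1).

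**Algorithm 1 (PPO-Clip).** For $t=0,\dots,T-1$:

1. Draw $n$ independent pairs $(s_i,a_i)\sim\sigma_{\pi_t}$. Obtain labels $\hat A_i\in[-1,1]$ with $|\hat A_i-A_t(s_i,a_i)|\le\tau$.
2. With $\rho_i(u)=\pi_{\theta_t+u}(a_i|s_i)/\pi_t(a_i|s_i)$, define
$$G(u)=\frac1n\sum_{i=1}^n\hat A_i\,\mathbb 1\{\hat A_i(\rho_i(u)-1)<\epsilon|\hat A_i|\}\,\nabla\rho_i(u).$$
3. Set $u_0=0$ and $u_{k+1}=u_k+\eta\,(G(u_k)+e_k)$ for $k<K$.
4. Set $\theta_{t+1}=\theta_t+u_K$.

The errors $e_k$ are arbitrary subject to $\|e_k\|\le\tau$, and may be zero. We also allow $n=\infty$, meaning population averages. The algorithm thus tolerates the noise of Definition 1 at level $\tau/\sqrt{\dim\theta}$ in each gradient coordinate.

**Choice of Hyperparameters.** For $\xi\in(0,1]$, we call a run *$\xi$-tuned* if
$$\frac K{9+4\log K}\ge\frac{2R^2}{\xi^4},\qquad n\ge\frac{50R^2}{\xi^4},\qquad\epsilon\le\frac1{66\,\xi K},\qquad\eta=\frac{\epsilon R^2}{\xi^3K},\tag{3}$$
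and the errors satisfy $\kappa\le\xi$ and $\zeta,\tau\le R/(66\,\xi^2K)$. The total step size exceeds the clipping range by the factor $K\eta/\epsilon=R^2/\xi^3$.

## 5 Main Results

### 5.1 Convergence Guarantee of PPO-Clip

We measure suboptimality by
$$\mathcal E(\pi)=\sup_{j\ge0}\ \mathbb E_\mu\big[(P^*)^j(V^*-V^\pi)\big]\ \ge\ J^*-J(\pi).$$

**Theorem 1 (Contraction Under a Margin).** *Suppose $\pi_0(a^*(s)|s)\ge p>0$ for all $s$. Let Assumptions 1–2 hold on the ball of radius $9(R/\xi)\log(2/p)$ around $\theta_0$. A $\xi$-tuned run of $T=\lceil2\epsilon^{-1}\log(2/p)\rceil$ rounds satisfies*
$$\mathbb E\,\mathcal E(\pi_T)\le\gamma\,\mathcal E(\pi_0)+\frac{27\,C_P\log(2/p)}{p\,(1-\gamma)^2}\,\xi .\tag{4}$$

Only the initial policy is required to cover the optimal action.

**Corollary 1 (Contextual Bandits).** *If $\gamma=0$, then Theorem 1 with $\xi=p\delta/(27\log(2/p))$, $\delta\in(0,1)$, gives $J^*-\mathbb EJ(\pi_T)\le\delta$. A total of $\tilde O(R^4/(p\delta)^7)$ samples and gradient steps suffices.*

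**Corollary 2 (Markov Decision Processes).** *Suppose $\pi_0(a^*(s)|s)\ge p>0$, and Assumptions 1–2 hold everywhere with $\zeta=\kappa=0$.*

*(a) In a discounted MDP, there is a deterministic schedule of $(\epsilon,\eta,K,n,\tau)$, depending only on $(R,p,\gamma,C_P)$, under which $J(\pi_t)\to J^*$ almost surely.*

*(b) Consider an $L$-stage episodic MDP with $|Q^\pi|\le1/2$ and separate parameters at each stage, the assumptions holding stagewise. Suppose the optimal policy's state distribution at each stage is at most $C$ times that of $\pi_0$. Train the stages from last to first, each as in Corollary 1. The resulting policy has expected suboptimality at most $CL\delta$.*

### 5.2 Exponential Separation from Unclipped Methods

Let $d\ge20$, $\alpha=d^{-1/2}$, and $Z\sim\mathcal N(0,1)$. Define
$$c=\mathbb E\big[Z^2\mathbb 1\{|Z|\le\alpha\}\big],\qquad g(x)=c-\mathbb E\big[Z^2\cos(Zx)\,\mathbb 1\{|Z|>\alpha\}\big].\tag{5}$$
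For a unit vector $\omega\in\mathbb R^d$, consider the contextual bandit with $\mu=\mathcal N(0,I_d)$, $\mathcal A=\{\pm1\}$, and deterministic rewards
$$r_\omega(s,a)=\frac a2\,\Delta_\omega(s),\qquad\Delta_\omega(s)=g\big(d\langle\omega,s\rangle\big)\,\mathbb 1\{\|s\|^2\le4d\}.$$
The uniform policy has value $0$. By rotation invariance, $J^*$ does not depend on $\omega$.

Let $\bar s=(s,1)/\sqrt{1+\|s\|^2}$. The log-linear policy uses $\phi(s,a)=\frac a2\bar s\bar s^\top$ and $\theta_0=0$. The ReLU network uses $z(s,1)=(\bar s,0)$ and $z(s,-1)=(0,\bar s)$ in $\mathbb R^{2d+2}$.

**Theorem 2 (Exponential Separation).**

*(a) For each $\delta\in(0,1)$ there are hyperparameters, independent of $\omega$, with $n,K,T,\epsilon^{-1},\eta^{-1},\tau^{-1}\le\mathrm{poly}(d,1/\delta)$, such that Algorithm 1 with the log-linear policy satisfies*
$$\mathbb EJ(\pi_T)\ge(1-\delta)J^*\qquad\text{for every }\omega .$$
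*For each $\omega$, the same holds for a ReLU network of width $\mathrm{poly}(d,1/\delta)$, with probability at least $1-\delta$ over its initialization. Both claims also hold with $n=\infty$.*

*(b) Let $\omega$ be uniform on the sphere. The output $\hat\pi$ of any correlational method with $N$ queries and noise level $\tau$ satisfies*
$$\mathbb EJ(\hat\pi)\le\Big(\frac2{\sqrt d}+\Big(18d+\frac{2N}\tau\Big)e^{-d/32}\Big)J^* .$$

Even with $e^{d/100}$ queries at noise level $e^{-d/100}$, a correlational method earns only an $O(d^{-1/2})$ fraction of the optimal value.

### 5.3 Proof Sketch

We state four supporting lemmas. Complete proofs appear in the appendix.

**Lemma 1 (Hinge Loss After One Round).** *If Assumptions 1–2 hold at $\theta_t$, a $\xi$-tuned round satisfies $\|\theta_{t+1}-\theta_t\|\le3R\epsilon/\xi$. Moreover, with $\rho_t=\pi_{t+1}/\pi_t$,*
$$\mathbb E\Big[\mathbb E_{\sigma_{\pi_t}}\ell\big(A_t,(\rho_t-1)/\epsilon\big)\ \Big|\ \theta_t\Big]\le3\xi .$$

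For any strictly positive policies $\pi_0,\dots,\pi_T$, define
$$h_t(s)=\epsilon\sum_a\pi_t(a|s)\,\ell\Big(A_t(s,a),\frac{\rho_t(s,a)-1}{\epsilon}\Big),\qquad H=\sum_{t<T}h_t,\qquad\Gamma=\frac{\gamma C_P}{1-\gamma}\,\mathbb E_\mu H .$$

**Lemma 2 (From Hinge Loss to Greedy Improvement).** *If $(1+\epsilon)^T\ge2/p$ and $\pi_0(a|s)\ge p$, then*
$$V^{\pi_T}(s)\ge Q^{\pi_0}(s,a)-3H(s)/p-\Gamma .$$

Until the value at $s$ approaches $Q^{\pi_0}(s,a)$, the action $a$ has positive advantage. Its probability must then grow geometrically unless hinge loss is incurred. Since probabilities are bounded, Lemmas 1 and 2 give Theorem 1.

**Lemma 3 (The Hard Instances Have a Margin).** *We have $|g|\le1$, $c\le d^{-3/2}/3$, and $J^*\ge1/(12d)$. For each $\omega$ there is a matrix $M$ with $\|M\|_F\le21d^3$ such that $\operatorname{sign}(\Delta_\omega(s))\,\bar s^\top M\bar s\ge|\Delta_\omega(s)|$ for all $s$.*

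**Lemma 4 (Correlations Miss the Slab).** *For uniform $\omega$ and any fixed $q$ with $\|q\|_{L^2(\mu)}\le1$,*
$$\mathbb E_\omega\big|\langle q,\Delta_\omega-c\rangle_{L^2(\mu)}\big|\le3e^{-d/32}.$$

Lemma 3 and Corollary 1 give Theorem 2(a). By Lemma 4, a correlational method behaves almost exactly as it would under the reward $ac/2$, which gives Theorem 2(b).

## 6 Discussions

**The clipping range can decide between polynomial and exponential time.** If clipping never binds, population PPO-Clip with exact advantages is correlational, and Theorem 2(b) applies to it. This happens when $K=1$, or when the total step is small relative to $\epsilon$. The population form of the algorithm in [1] is also correlational on these problems, because it reads rewards only through a least-squares critic. The gain comes from clipping applied to the observed advantages.

**One round already identifies the optimal decisions.** In Theorem 2, $A_0=r_\omega$, so the first round needs only raw rewards. At any state where a most likely action of $\pi_1$ is suboptimal, both actions have hinge loss at least $|\Delta_\omega|/2$. By Lemma 1, playing a most likely action of $\pi_1$ has expected suboptimality at most $6\xi$. The separation therefore does not depend on access to a good critic.

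**Accurate labels matter.** Replace each reward by a $\pm\frac12$-valued variable with the same mean, and use that single draw as the label. Every function of a two-valued variable is affine in it, so population PPO-Clip becomes correlational. Some accuracy requirement on the labels is thus needed for Theorem 1.

**Scope of the results.** Theorem 2(b) concerns noisy population statistics. It does not cover methods that exploit individual samples, which can be more powerful [17, 25], or other nonlinear uses of the reward, such as exponential weighting. Our upper bounds need an inverse-polynomial clipping range, and their exponents are large. The schedule in Corollary 2(a) is not polynomial.

## 7 Concluding Remarks

The hinge loss interpretation of PPO-Clip has computational consequences. A margin for the sign of the advantage suffices for global optimality, and this lets PPO-Clip efficiently solve problems that are exponentially hard for every correlational method. Whether the separation persists at a constant clipping range remains open.

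# Appendix

## A Proof of Proposition 1

**(a)** Here $\nabla\log\pi_\theta=\psi_\theta$ has norm at most $1$. Its derivative is $-\mathrm{Cov}_{\pi_\theta(\cdot|s)}(\phi)$, whose operator norm is at most $1$.

**(b)** We use the following uniform law [20, Theorems 2.6.7 and 2.14.1]. For a VC-subgraph class of dimension $V$ with envelope $F$, the expected supremum deviation of an $m$-sample mean is $O(\|F\|_{L^2}\sqrt{V/m})$. It applies with $V=O(d')$ to indicators of slabs, and to halfspace indicators multiplied by a fixed coordinate.

Let $\|\theta-\theta_0\|\le D+1$. Neuron $i$ changes its activation on $z$ only if
$$|\langle[\theta_0]_i,z\rangle|\le m^{-1/3}\qquad\text{or}\qquad\|[\theta]_i-[\theta_0]_i\|>m^{-1/3}.$$
By the uniform law and Markov's inequality, with probability at least $1-\delta/3$ the fraction of such neurons is at most
$$m^{-1/3}+O\big(\delta^{-1}\sqrt{d'/m}\big)+(D+1)^2m^{-1/3}$$
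for all $z$ and $\theta$. For polynomially large $m$ this is at most $\zeta^2$. Then $\|\nabla f_\theta-\phi\|\le\zeta/2$, and so $\|\nabla\log\pi_\theta-\psi_\theta\|\le\zeta$. Since $\|\phi\|\le1/2$ and $f_\theta$ is $\frac12$-Lipschitz in $\theta$,
$$\|\psi_{\theta+u}-\psi_\theta\|\le\tfrac12\|\pi_{\theta+u}(\cdot|s)-\pi_\theta(\cdot|s)\|_1\le\|u\|/2 .$$
This proves Assumption 1.

Next put $[w]_i=2\sqrt{2\pi/m}\;b_iM[\theta_0]_i$. Then $\|w\|^2$ has mean $8\pi\|M\|_F^2$ and variance $O(\|M\|_F^4/m)$. Chebyshev's inequality gives $\|w\|\le6\|M\|_F$ with probability $1-O(1/m)$. Moreover,
$$\langle w,\phi(z)\rangle=z^\top M\cdot\frac{\sqrt{2\pi}}m\sum_i\mathbb 1\{\langle[\theta_0]_i,z\rangle>0\}\,[\theta_0]_i .$$
The vector on the right has mean $z$. Applying the uniform law to each coordinate, its deviation is $O(\delta^{-1}d'^{3/2}m^{-1/2})\le\zeta$ for all $z$, with probability at least $1-\delta/3$. A union bound finishes the proof.

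**(c)** In the first case, $|\langle w,\psi_\theta\rangle-A^{\pi_\theta}|\le\kappa$. In the second case, with $\pi=\pi_\theta$,
$$A^\pi(s,a)=a\,\pi(-a|s)\,\Delta^\pi(s),\qquad\psi_\theta(s,a)=a\,\pi(-a|s)\,\big(\phi(s,1)-\phi(s,-1)\big).$$
Multiplying (2) by $\pi(-a|s)\le1$ gives Assumption 2. ∎

## B Proofs of Theorem 1 and Its Supporting Lemmas

### B.1 Proof of Lemma 1

Put $W=R/\xi\ge1$, $v_k=u_k/\epsilon$, and $\beta=\eta/\epsilon=W^2/(\xi K)$. The tuning conditions give
$$\beta(9+4\log K)\le\xi/2,\qquad\zeta,\ \tau,\ W\epsilon\le\frac\beta{66W}.\tag{6}$$
In particular $\beta\le\xi/18$. Let $\mathcal B=\{v:\|v\|\le3W\}$ and $\psi=\psi_{\theta_t}$.

**Step 1: Linearization.** For $\|u\|\le1/4$, Assumption 1 gives $\|\nabla\log\pi_{\theta_t+u}\|\le3/2$. At every pair $(s,a)$, the ratio therefore satisfies $|\log\rho(u)|\le\frac32\|u\|$, $\rho(u)\le\frac32$, and $|\rho(u)-1|\le2\|u\|$. Since
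$$\nabla\rho-\psi=\rho\,(\nabla\log\pi_{\theta_t+u}-\psi)+(\rho-1)\psi,$$
we obtain $\|\nabla\rho(u)-\psi\|\le2\zeta+4\|u\|$. Put $\chi=2\zeta+12W\epsilon$. For $v\in\mathcal B$, this bound and its integral along a segment give
$$\|\nabla\rho(\epsilon v)-\psi\|\le\chi,\qquad\Big|\frac{\rho(\epsilon v)-1}\epsilon-\langle v,\psi\rangle\Big|\le3W\chi .\tag{7}$$
By (6), we have $9W\chi+6W\tau\le2\beta$ and $\chi+\tau\le1$.

**Step 2: An approximate subgradient inequality.** Let $\psi_i=\psi(s_i,a_i)$ and
$$F(v)=\frac1n\sum_i\ell(\hat A_i,\langle v,\psi_i\rangle).$$
Suppose $v_k,v\in\mathcal B$, and let $I_i\in\{0,1\}$ be the clipping indicator in $G(u_k)$. By (7), the number $|\hat A_i|-\hat A_i\langle v_k,\psi_i\rangle$ is at least $-3W\chi$ when $I_i=1$, and at most $3W\chi$ when $I_i=0$. Hence
$$\ell(\hat A_i,\langle v_k,\psi_i\rangle)\le I_i\big(|\hat A_i|-\hat A_i\langle v_k,\psi_i\rangle\big)+3W\chi .$$
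Also $\ell(\hat A_i,\langle v,\psi_i\rangle)\ge I_i(|\hat A_i|-\hat A_i\langle v,\psi_i\rangle)$. With $\bar G=\frac1n\sum_iI_i\hat A_i\psi_i$, subtraction gives
$$F(v_k)-F(v)\le\langle\bar G,v-v_k\rangle+3W\chi .$$
The actual direction $\tilde G=G(u_k)+e_k$ satisfies $\|\tilde G-\bar G\|\le\chi+\tau$, so $\|\tilde G\|\le2$. Using $\|v-v_k\|\le6W$ and $v_{k+1}=v_k+\beta\tilde G$, we conclude that
$$F(v_k)-F(v)\le\langle\tilde G,v-v_k\rangle+2\beta\le\frac{\|v_k-v\|^2-\|v_{k+1}-v\|^2}{2\beta}+4\beta .\tag{8}$$
We use one auxiliary step $v_{K+1}$ so that (8) also applies at $k=K$.

**Step 3: The iterates stay in $\mathcal B$.** Let $v^*=w/\xi$, with $w$ from Assumption 2. Since $\kappa\le\xi$, at every pair
$$\ell(A_t,\langle v^*,\psi\rangle)\le|A_t|\,(2-|A_t|/\xi)_+\le\xi .$$
The loss satisfies $|\ell(A,y)-\ell(A',y)|\le(1+|y|)|A-A'|$. Thus $F(v^*)\le\xi+2W\tau\le\xi+\beta$.

As $F\ge0$, inequality (8) shows that a step from $\mathcal B$ increases $\|v_k-v^*\|^2$ by at most $2\beta(\xi+5\beta)\le3\beta\xi$. By induction,
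$$\|v_k-v^*\|^2\le W^2+3\beta\xi K=4W^2\qquad(k\le K).$$
So every $v_k$ with $k\le K$ lies in $\mathcal B$. In particular $\|u_K\|\le3W\epsilon$.

**Step 4: The last epoch.** We use the suffix-averaging argument of [18]. Let $S_j$ be the average of $F(v_{K-j}),\dots,F(v_K)$. Summing (8) with $v=v^*$ gives
$$S_K\le\xi+\beta+\frac{W^2}{2\beta K}+4\beta=\tfrac32\xi+5\beta .$$
Summing (8) over $K-j\le k\le K$ with $v=v_{K-j}$ gives $S_j\le F(v_{K-j})+4\beta$. Therefore
$$jS_{j-1}=(j+1)S_j-F(v_{K-j})\le jS_j+4\beta .$$
It follows from (6) that $F(v_K)=S_0\le\frac32\xi+\beta(9+4\log K)\le2\xi$.

**Step 5: Generalization.** Replacing the labels in $F(v_K)$ by true advantages costs at most $4W\tau$. The map $\ell(A,\cdot)$ is $1$-Lipschitz, and $\|\psi\|\le1$. By symmetrization and contraction [21, Chapter 26], the expected supremum over $\mathcal B$ of the population linearized loss minus its empirical version is at most $6W/\sqrt n\le6\xi/7$. Returning to the true ratio costs at most $3W\chi$, by (7).

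Since $4W\tau+3W\chi\le2\beta\le\xi/9$, the total is at most $2\xi+6\xi/7+\xi/9\le3\xi$. When $n=\infty$, the same proof applies without the sampling term. ∎

### B.2 Proof of Lemma 2

Write $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. By definition,
$$h_t(s)=\sum_a\Big(\epsilon\,\pi_t(a|s)|A_t(s,a)|-A_t(s,a)\big(\pi_{t+1}(a|s)-\pi_t(a|s)\big)\Big)_+.\tag{9}$$
Since $\sum_a\pi_tA_t=0$, the function $D_t(s)=\sum_a\pi_{t+1}(a|s)A_t(s,a)$ satisfies $D_t\ge-h_t$. The Bellman equations give
$$V_{t+1}-V_t=\sum_{j\ge0}(\gamma P^{\pi_{t+1}})^jD_t,\qquad Q_{t+1}-Q_t=\gamma P(V_{t+1}-V_t).$$
After at least one transition, every state distribution is at most $C_P\mu$. With $\Gamma_t=\frac{\gamma C_P}{1-\gamma}\mathbb E_\mu h_t$, it follows that
$$V_{t+1}-V_t\ge-h_t-\Gamma_t,\qquad Q_{t+1}-Q_t\ge-\Gamma_t .\tag{10}$$

Fix the pair $(s,a)$ in the statement. Sum the second inequality over rounds before $t$, and the first over rounds from $t$ onward. For every $t<T$ this gives
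$$A_t(s,a)\ge\Lambda:=Q_0(s,a)-V_T(s)-H(s)-\Gamma .$$
If $\Lambda\le0$, the lemma follows. Otherwise put $p_t=\pi_t(a|s)$. Keeping only the term for $a$ in (9) gives
$$p_{t+1}\ge(1+\epsilon)p_t-h_t(s)/\Lambda .$$
Divide by $(1+\epsilon)^{t+1}$ and sum over $t$ to obtain
$$p/2\ \ge\ (1+\epsilon)^{-T}p_T\ \ge\ p-H(s)/\Lambda .$$
Hence $\Lambda\le2H(s)/p$, which proves the claim because $p\le1$. ∎

### B.3 Proof of Theorem 1

Our choice of $T$ gives $(1+\epsilon)^T\ge2/p$ and $T\epsilon\le3\log(2/p)$. By Lemma 1 and induction, every $\theta_t$ lies in the prescribed ball.

Apply Lemma 2 with $a=a^*(s)$. Since $V^*(s)-Q_0(s,a^*(s))=\gamma P^*(V^*-V_0)(s)$,
$$V^*-V_T\le\gamma P^*(V^*-V_0)+3H/p+\Gamma .$$
Integrate against $\mu(P^*)^j\le C_P\mu$ and take the supremum over $j$. This gives
$$\mathcal E(\pi_T)\le\gamma\,\mathcal E(\pi_0)+\frac{3C_P}{p(1-\gamma)}\,\mathbb E_\mu H .$$
Finally, Lemma 1 and $\nu_{\pi_t}\ge(1-\gamma)\mu$ imply
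$$\mathbb E[\mathbb E_\mu H]\le\frac{3\xi T\epsilon}{1-\gamma}\le\frac{9\xi\log(2/p)}{1-\gamma}.\tag{11}$$
Combining the last two displays proves (4). ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** Set $\gamma=0$ and $C_P=1$ in (4). Choose the smallest $K$ and $n$, and the largest $\epsilon$, allowed by (3). Then $K,n=\tilde O(R^2/\xi^4)$ and $T=\tilde O(R^2/\xi^3)$. ∎

**Proof of Corollary 2(a).** Run consecutive blocks as in Theorem 1. Put $p^{(0)}=p$. Given $p^{(j)}$, choose $\xi_j$ so that the last term of (4) is at most $2^{-j}$, and set
$$p^{(j+1)}=p^{(j)}\big(p^{(j)}/2\big)^{14R/\xi_j}.$$
Block $j$ has path length at most $9(R/\xi_j)\log(2/p^{(j)})$. By Step 1 of Appendix B.1, each log-probability changes by at most $3/2$ times this length. Thus $p^{(j+1)}$ is a valid lower bound at the start of the next block.

Let $\mathcal E_j$ be the error at the start of block $j$. Theorem 1 gives $\mathbb E\mathcal E_{j+1}\le\gamma\,\mathbb E\mathcal E_j+2^{-j}$. Hence $\sum_j\mathbb E\mathcal E_j<\infty$, and $\mathcal E_j\to0$ almost surely.

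By (10), the value $J$ falls below its starting value within block $j$ by at most that block's $\mathbb E_\mu H+\Gamma$. By (11), this quantity has expectation at most $2^{-j}$, so it also tends to zero almost surely. ∎

**Proof of Corollary 2(b).** We follow the backward order of [19]. Let $\hat\pi$ be the final policy. While stage $l$ is trained, earlier stages follow $\pi_0$ and later stages are already final. This is a contextual bandit whose context distribution is the stage-$l$ distribution $\nu_l$ of $\pi_0$ and whose reward is $Q_l^{\hat\pi}$.

Lemma 2 with $\gamma=0$ gives $A_l^{\hat\pi}(s,a^*(s))\le3H_l(s)/p$. Let $\nu_l^*$ be the stage-$l$ distribution of the optimal policy. The performance difference identity yields
$$J^*-J(\hat\pi)=\sum_{l=1}^L\mathbb E_{\nu_l^*}A_l^{\hat\pi}(s,a^*(s))\le\frac{3C}p\sum_{l=1}^L\mathbb E_{\nu_l}H_l .$$
By (11), the expectation of the right side is at most $CL\delta$. ∎

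## D Proofs of Theorem 2 and Its Supporting Lemmas

We use two standard tail bounds: $\mu(\|s\|^2>4d)\le e^{-d/2}$, and $\mathbb P(|\langle\omega,\omega'\rangle|>\frac12)\le2e^{-d/8}$ for independent uniform unit vectors.

### D.1 Proof of Lemma 3

From (5), the function $g$ is even, $|g|\le\mathbb EZ^2=1$, and $|g'|\le\mathbb E|Z|^3\le2$. Bounding the Gaussian density by $(2\pi)^{-1/2}$ gives $c\le\alpha^3/3<0.004$.

Since $\mathbb E[Z^2\cos(Zx)]=(1-x^2)e^{-x^2/2}$, we can write
$$g(x)=(x^2-1)e^{-x^2/2}+g_1(x),\qquad g_1(x)=\mathbb E\big[Z^2(1+\cos Zx)\,\mathbb 1\{|Z|\le\alpha\}\big].$$
Here $0\le g_1\le2c$ and $|g_1'|\le\alpha c$. The first summand has derivative $x(3-x^2)e^{-x^2/2}$. Consequently:

- On $[0,\frac12]$, we have $g\le-\frac34e^{-1/8}+2c\le-\frac12$.
- On $[\frac12,1]$, we have $g'\ge e^{-1/2}-\alpha c>0$.
- On $[1,\infty)$, we have $g\ge0$.

So $g$ has a zero $x_0\in(\frac12,1]$ with $g(x)(x^2-x_0^2)\ge0$ for all $x$. The Lipschitz bound gives
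$$|g(x)|\le2\big||x|-x_0\big|\le4\,|x^2-x_0^2| .$$

Let $M$ be the block-diagonal matrix $20d\cdot\mathrm{diag}(d^2\omega\omega^\top,-x_0^2)$, so that $\|M\|_F\le21d^3$. With $x=d\langle\omega,s\rangle$,
$$\bar s^\top M\bar s=\frac{20d}{1+\|s\|^2}\,(x^2-x_0^2).$$
The prefactor is at least $4$ when $\|s\|^2\le4d$, and $\Delta_\omega=0$ otherwise. This proves the margin inequality.

Finally,
$$J^*=\tfrac12\mathbb E_\mu|\Delta_\omega|\ge\tfrac14\Big(\mathbb P\big(|Z|\le\tfrac1{2d}\big)-e^{-d/2}\Big)\ge\tfrac14\Big(\frac{0.35}d-e^{-d/2}\Big)\ge\frac1{12d}.\qquad∎$$

### D.2 Proof of Lemma 4

Inner products and norms of functions are taken in $L^2(\mu)$. Put $Y_\omega(s)=g(d\langle\omega,s\rangle)-c$. By (5), $-Y_\omega$ is a mixture, of total mass at most $1$, of functions $\cos(\lambda\langle\omega,s\rangle)$ with $|\lambda|\ge d\alpha=\sqrt d$.

Suppose $|\langle\omega,\omega'\rangle|\le\frac12$ and $|\lambda|,|\lambda'|\ge\sqrt d$. Then $\|\lambda\omega\pm\lambda'\omega'\|^2\ge(\lambda^2+\lambda'^2)/2\ge d$, so
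$$\mathbb E_\mu\big[\cos(\lambda\langle\omega,s\rangle)\cos(\lambda'\langle\omega',s\rangle)\big]=\frac12\sum_\pm e^{-\|\lambda\omega\pm\lambda'\omega'\|^2/2}\in[0,e^{-d/2}].$$
Hence $|\langle Y_\omega,Y_{\omega'}\rangle|\le e^{-d/2}$ for such pairs. For all other pairs it is at most $1$. The Cauchy–Schwarz inequality in $L^2(\mu\otimes\mu)$ now gives
$$\mathbb E_\omega\langle q,Y_\omega\rangle^2=\big\langle q\otimes q,\ \mathbb E_\omega[Y_\omega\otimes Y_\omega]\big\rangle\le\big(\mathbb E_{\omega,\omega'}\langle Y_\omega,Y_{\omega'}\rangle^2\big)^{1/2}\le\big(3e^{-d/8}\big)^{1/2}.$$
Therefore $\mathbb E_\omega|\langle q,Y_\omega\rangle|\le2e^{-d/32}$. The truncation contributes at most $\|\Delta_\omega-c-Y_\omega\|\le e^{-d/4}$. ∎

### D.3 Proof of Theorem 2

**(a)** We apply Corollary 1 with $p=\frac12$ and target accuracy $\delta/(12d)\le\delta J^*$. Thus $\xi=\Theta(\delta/d)$.

For the log-linear policy, $\phi(s,1)-\phi(s,-1)=\bar s\bar s^\top$ has Frobenius norm $1$. Lemma 3 and Proposition 1(a, c) give both assumptions with $R=21d^3$ and $\zeta=\kappa=0$. All quantities in (3), and the tolerance $\tau$, can then be chosen polynomial or inverse-polynomial in $(d,1/\delta)$, independently of $\omega$.

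For the network, take $R=126d^3$ and choose $K$ from (3). Apply Proposition 1(b) to the matrix $\mathrm{diag}(M,0)$ with
$$D=9(R/\xi)\log4,\qquad\zeta=\min\Big\{\frac R{66\,\xi^2K},\ \frac\xi{42d^3}\Big\}.$$
The required width is polynomial. On the event of that proposition, $\langle w,\phi(s,1)-\phi(s,-1)\rangle$ is within $2\zeta\|M\|_F\le\xi$ of $\bar s^\top M\bar s$. Hence (2) holds with $\kappa=\xi$, and Corollary 1 applies.

**(b)** Let $\iota=3e^{-d/32}$. Consider a *reference run* of the method on the reward $ac/2$. Denote its queries by $q_1,\dots,q_N$ and its output by $\pi^\circ$. Their joint law does not depend on $\omega$.

Put $\bar q_j=(q_j(\cdot,1)-q_j(\cdot,-1))/2$, which has norm at most $1$. The exact answers to $q_j$ under the two rewards differ by $\langle\bar q_j,\Delta_\omega-c\rangle$. The laws of the noisy answers therefore have total variation distance at most $|\langle\bar q_j,\Delta_\omega-c\rangle|/(2\tau)$.

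For each $\omega$, couple the true and reference runs using the same internal randomness, and couple their answers maximally until the first disagreement. The reference run remains independent of $\omega$. By Lemma 4 and a union bound, the runs disagree with probability at most $N\iota/(2\tau)$.

Under $r_\omega$, the reference output has value $J(\pi^\circ)=\frac12\langle q^\circ,\Delta_\omega\rangle$, where $q^\circ=\pi^\circ(1|\cdot)-\pi^\circ(-1|\cdot)$ takes values in $[-1,1]$. Lemma 4 gives $\mathbb E|J(\pi^\circ)|\le(c+\iota)/2$. Since $J(\hat\pi)\le J^*$ always,
$$\mathbb EJ(\hat\pi)\le\frac{c+\iota}2+\frac{N\iota}{2\tau}J^* .$$
Substituting $c\le d^{-3/2}/3$ and $1\le12dJ^*$ completes the proof. ∎

## E Supplementary Related Works

**Linear and Nonlinear Losses.** Feldman [13] proved that conjunctions cannot be learned distribution-independently with polynomially many correlational queries, while large-margin halfspaces are evolvable under suitable nonlinear losses. In our setting, the magnitude of the advantage plays the role of his unknown distribution. Chen et al. [26] use a related correspondence for Massart noise. Theorem 2 gives an exponential bound that excludes even a constant fraction of the optimal value, and its upper bound is attained by an existing reinforcement learning algorithm. The dependence of gradient query complexity on the loss is studied for sparse functions in [24].

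**Hard Instances.** Hiding a high-frequency ridge function along a random direction follows [14]. Lifting a polynomial threshold in a hidden direction to a halfspace appears in [27]. The additional ingredient here is the profile (5), which has a spectral gap apart from a small constant and yet changes sign only twice.

**RL as Classification.** Lagoudakis and Parr [22] implement policy iteration with an external classifier trained on greedy actions. Lemmas 1 and 2 show that the ordinary on-policy updates of PPO-Clip achieve a comparable improvement. Mousavi-Hosseini and Erdogdu [23] obtain margin-based guarantees for policy gradient with correctness rewards. Theorem 2(b) shows that, for correlational methods, a margin alone no longer suffices once reward magnitudes vary across states.
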